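# Exact Exponential-Cone Representation of Strongly Convex Analytic Functions: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-exp function and its conjugate, the entropy, can both be modeled with the exponential cone. This paper determines which real-analytic functions with positive definite Hessian, in any number of variables, can be modeled exactly with finitely many such cones on every compact polytope in their open convex domain. It is necessary and sufficient that the function be locally definable in the real exponential field and have locally bounded *multipliers*. These are its first-order sensitivities to errors in the independent exponentials of a formula for it. The formula may have arbitrary singularities. Semidefinite cones, or any other semialgebraic cones, do not enlarge this class. The criterion is applied to generalized log-exp functions, matrix logarithms and the logarithmic mean.

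**Key Words:** Log-exp function, entropy, exponential cone, conic representation, Ax's theorem, resolution of singularities.

**AMS Subject Classifications:** 90C25, 52A41, 03C64, 32B20

## 1 Introduction

We write $|x|$ for the Euclidean norm on $\mathbb R^n$ and

$$K_{\exp}=\operatorname{cl}\{(a,b,c): b>0,\ a\ge be^{c/b}\}$$

for the exponential cone. A set is *representable* if it is a projection of the preimage of a finite product of copies of $K_{\exp}$ under an affine map. A function $f$ is *representable on* $P$ if $\{(x,t):x\in P,\ t\ge f(x)\}$ is representable. The log-exp function $\log\sum e^{x_i}$ and the entropy $\sum x_i\log x_i$ are representable. So are polyhedra and second-order cones [4], the latter because

$$2\sqrt{ab}=\max_{\nu\ge0}\{2\nu-\nu\log(\nu/a)-\nu\log(\nu/b)\}.$$

To widen the supply of such models, Zhao, Fang and Li [18] studied the convexity of the generalized log-exp functions

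$$\Gamma_w(x)=\Psi^{-1}\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big). \tag{1}$$

Their construction invites two questions. Which convex functions really lie beyond the reach of the log-exp function and entropy? Does the answer change if semidefinite constraints are also allowed?

For semialgebraic sets, positive curvature is enough. Helton and Nie [8] obtained semidefinite representations of smooth, positively curved semialgebraic bodies. Scheiderer obtained second-order cone representations of all Nash-smooth ones [15] and of all closed convex semialgebraic plane sets [14]. For the exponential cone there are many individual models [4], and there is an obstruction based on chains of faces [13]. The matrix logarithm has been treated by approximation [6]. I know of no published characterization for strongly convex analytic functions.

We answer both questions for analytic functions with positive definite Hessian. To see the condition, consider

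$$e^t-\frac{t^2}{4},\qquad \frac{e^t-1}{t},\qquad |x|^2+x_1^2\,\frac{e^{|x|^2}-1}{|x|^2}.$$

All three are entire and have positive definite Hessian at the origin. Replace the exponential $e^u$ by $e^{u+c}$ and differentiate at $c=0$. This gives the multipliers $e^t$, $e^t/t$ and $x_1^2e^{|x|^2}/|x|^2$. The first and third are bounded near the origin, and those two functions are representable there. The second function is not, even with semidefinite constraints.

The main difficulty is sufficiency at points where the formula is singular. Several tools are borrowed. Factorizations of tangent inequalities come from [7], and our certificates adapt Scheiderer's tensor method [14, 15]. The differential algebra is due to Ax [1] and Rosenlicht [12]. The role of division and blowing down in local definability was studied in [9]. Our treatment of real-rooted polynomials follows [11], and one step uses Tougeron's implicit function argument [16].

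Section 2 states the criterion and proves necessity. Section 3 describes the exponentials that an analytic germ can contain. Sections 4 and 5 prove sufficiency. Section 6 gives applications, and Section 7 records the limits of the result.

## 2 Necessary and Sufficient Conditions for Representability

*Definable* means first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Representable sets are definable. We call a connected definable open set a *cell*. *Piecewise* means on each of finitely many cells whose union is dense.

A *formula* for $h$ on a cell is a tuple $z=(z_1,\dots,z_m)$ of definable analytic functions, with $z_1=h$, that solves $m$ equations whose Jacobian determinant in $z$ does not vanish. Each equation is either polynomial in $(x,z)$ or of the form $z_l=e^{z_j}$. These $z_j$ are the *exponents*.

We use the following consequences of Wilkie's theorem [17, 5, 10]. Definable sets have finitely many components, and definable families of nonempty sets have definable selections. Every definable function on an open set is piecewise analytic and piecewise has a formula.

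Let $F$ be the field of quotients of complex-valued analytic functions on a connected open set, or a union of such fields over shrinking sets. In the space $\Omega_{F/\mathbb C}$ of Kähler differentials put

$$\delta h=dh-\sum_i\partial_ih\,dx_i,\qquad \omega_u=\frac{de^u}{e^u}-du=\frac{\delta e^u}{e^u}-\delta u .$$

The map $\delta$ is a derivation. The form $\omega_u$ is $\mathbb Q$-linear in $u$ and vanishes for constant $u$. Recall that $F\otimes_E\Omega_{E/\mathbb R}\to\Omega_{F/\mathbb C}$ is injective for every subfield $E\supset\mathbb R$.

**Lemma 2.1** (after Ax). *Let $F_0\supset\mathbb C$ be a subfield of $F$ closed under all $\partial_i$. Suppose that $\sum\lambda_j\omega_{u_j}=0$ in $\Omega_{F/F_0}$, where the $\lambda_j\in F$ are linearly independent over $\mathbb Q$. Then every $e^{u_j}$ is algebraic over $F_0$. So is $\sum c_ju_j$, for some $\mathbb Q$-independent constants $c_j$.*

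**Proof.** Each $\partial_i$ acts on $\Omega_{F/F_0}$ by $a\,db\mapsto\partial_ia\,db+a\,d\partial_ib$, and this action kills every $\omega_u$. Hence the space of linear relations among the $\omega_{u_j}$ is closed under differentiation, and its reduced echelon basis consists of constant vectors.

The space contains $(\lambda_j)$, so it lies in no rational hyperplane. There are only countably many such hyperplanes, so some constant relation $(c_j)$ has $\mathbb Q$-independent entries. Finally, by [12, Proposition 4], a relation $\sum c_j\,dv_j/v_j=ds$ with such $c_j$ forces $s$ and all $v_j$ to be algebraic over $F_0$. $\square$

Applying $\delta$ to a formula with exponents $u_j$ gives

$$\delta h=\sum_j\lambda_j\omega_{u_j}. \tag{2}$$

Here $\lambda_j=\partial h/\partial c_j$ at $c=0$, when each $e^{u_j}$ in the equations is replaced by $e^{u_j+c_j}$. By Lemma 2.1 with $F_0=\mathbb C$, the tensor

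$$\sigma h=\sum_j\lambda_j\otimes u_j$$

depends only on $h$. The tensor product is over $\mathbb Q$, and its second factor is taken modulo constants. We call $\sigma h$ the *symbol* of $h$. It is $\mathbb R$-linear and satisfies

$$\sigma x_i=0,\qquad \sigma(gh)=g\,\sigma h+h\,\sigma g,\qquad \sigma e^u=e^u(\sigma u+1\otimes u). \tag{3}$$

**Definition 2.1.** A definable function $h$ has *bounded multipliers* on an open set if, piecewise, $\sigma h=\sum\lambda_j\otimes u_j$ with analytic $\lambda_j,u_j$ and bounded $\lambda_j$.

This can be tested on any piecewise formula. Express its exponents in a $\mathbb Q$-basis modulo constants and collect terms. The resulting coefficients are piecewise rational combinations of those in any other expression for $\sigma h$. They are therefore bounded exactly when $h$ has bounded multipliers.

**Theorem 2.1.** *Let $f$ be real analytic near $a\in\mathbb R^n$, with $\nabla^2f(a)$ positive definite. The following are equivalent.*

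*(i) $f$ is representable on some box centered at $a$.*

*(ii) The same holds when arbitrary closed convex semialgebraic cones are allowed in addition to $K_{\exp}$.*

*(iii) On some neighborhood of $a$, $f$ is definable and has bounded multipliers.*

**Corollary 2.1.** *Let $f$ be analytic with positive definite Hessian on an open convex set $U$. Then $f$ is representable on every compact polytope in $U$ if and only if (iii) holds at every point of $U$.*

**Proof.** Necessity is immediate. For sufficiency, cover the polytope by finitely many boxes as in (i). The epigraph, truncated at a large height, is then the convex hull of finitely many compact representable sets. Such a hull is represented by homogenizing their constraints and adding the resulting variables. Adding a vertical ray removes the truncation. $\square$

The implication (i)$\Rightarrow$(ii) is trivial, and the next theorem gives (ii)$\Rightarrow$(iii). Throughout the paper,

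$$D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y),\qquad \kappa(s)=e^s-1-s .$$

**Theorem 2.2.** *Let $f$ be analytic near a box $P$ and have a representation on $P$ as in (ii). Then, piecewise in the interior of $P$, $\sigma f=\sum\lambda_j\otimes u_j$ with bounded $\lambda_j\ge0$, and*

$$\nabla^2f-\sum_j\lambda_j\nabla u_j\nabla u_j^T\quad\text{is positive semidefinite.} \tag{4}$$

**Proof.** Write the constraints as $L_i(x,t,z)\in K_i$ with $L_i$ affine. Replace $K_i$ by its smallest face containing all feasible values of $L_i$. Some feasible point then lies in all the relative interiors. Each $K_i$ is still either $K_{\exp}$ or semialgebraic, since proper faces of $K_{\exp}$ have dimension at most two. Conic duality gives $B_i(y)\in K_i^*$ such that

$$t-f(y)-\nabla f(y)\cdot(x-y)=\sum_i\langle L_i(x,t,z),B_i(y)\rangle$$

for all $(x,t,z)$. Choose the $B_i(y)$ and feasible points $(x,f(x),z(x))$ definably, and put $A_i(x)=L_i(x,f(x),z(x))$. On a cell where these functions are analytic,

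$$D_f(x,y)=\sum_i\langle A_i(x),B_i(y)\rangle,\qquad \langle A_i,B_i\rangle=0,\qquad \delta f=\sum_i\langle\delta A_i,B_i\rangle .$$

Suppose that $K_i$ is semialgebraic. The form $\langle dA,B\rangle$ vanishes along every smooth curve of complementary pairs in $K_i\times K_i^*$, because $\langle A(s),B(s_0)\rangle$ is minimal at $s_0$. Let $V$ be the Zariski closure of the image of the cell under $(A_i,B_i)$. It is irreducible. The complementary pairs in $V$ form a Zariski dense semialgebraic set, so they contain a nonempty open set of nonsingular real points. Hence the form vanishes on $V$, and $\langle\delta A_i,B_i\rangle=0$.

Now let $K_i=K_{\exp}$. After subdividing the cell, there are three cases. If $B_i=0$, the factor contributes nothing. If the middle coordinate of $A_i$ vanishes, then $A_i$ lies in a polyhedral face and the preceding argument applies. Otherwise

$$A_i=a(e^u,1,u),\qquad B_i=b(e^{-u},u-1,-1),\qquad a,b>0 .$$

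Then $\langle\delta A_i,B_i\rangle=ab\,\omega_u$, and

$$a(x)b(y)\,\kappa(u(x)-u(y))=\langle A_i(x),B_i(y)\rangle\le\sup_{P\times P}D_f .$$

Terms with constant $u$ can be dropped. For the others, fix two points $y$ at which $u$ takes different values. The inequality then bounds $a$, and the same argument bounds $b$. Thus $\lambda=ab$ is bounded. Taking Hessians in $x$ at $x=y$ in the expression for $D_f$ gives (4). $\square$

## 3 Exponents of an Analytic Germ

Let $\mathcal O_n$ be the ring of germs that are analytic and definable on a full neighborhood of $0\in\mathbb R^n$. It is closed under differentiation, composition and implicit functions, and under division whenever the quotient is analytic.

The exponents of such a germ need not be analytic, as $\cosh|x|$ shows. They can, however, be taken to be the roots of one real-rooted polynomial.

**Lemma 3.1.** *Let $h\in\mathcal O_n$. There is a monic $p\in\mathcal O_n[\tau]$, with nonzero discriminant and $p(0,\tau)=\tau^d$, whose roots $\mu_1(x)\le\dots\le\mu_d(x)$ are real near $0$. At every point of a dense open subset of a neighborhood of $0$, the forms $\delta h$ and $\delta\mu_l$ are linear combinations of $\omega_{\mu_1},\dots,\omega_{\mu_d}$.*

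**Proof.** Choose a cell $W$, with $0$ in its closure, on which $h$ has a formula. Choose a decreasing sequence of components of $W\cap\{|x|<1/N\}$, and let $F$ be the corresponding union of fields. It contains the field $\mathcal K$ of complex meromorphic germs at $0$.

Write (2) with as few terms as possible. The $\lambda_j$ are then $\mathbb Q$-independent, and so are the $u_j$ modulo constants. Apply Lemma 2.1 to the field $F_0\subset\mathcal K$ generated over $\mathbb C$ by $x$, $h$ and all derivatives of $h$. It shows that $v_j=e^{u_j}$ and $s=\sum c_ju_j$ are algebraic over $F_0$.

Differentiating (2) gives $\delta\partial_ih=\sum\partial_i\lambda_j\,\omega_{u_j}$, and similarly for higher derivatives. So $\delta$ maps every element algebraic over $F_0$ into the span of the $\omega_{u_j}$. In particular,

$$\delta u_l=\delta v_l/v_l-\omega_{u_l}\in\operatorname{span}\{\omega_{u_j}\}. \tag{5}$$

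The finite extension $\mathcal K'=\mathcal K(v,s)$ is the field of meromorphic germs on a normal complex space germ $(Z,o)$ that is finite over $(\mathbb C^n,0)$. On $Z$ the meromorphic one-forms $\sum c_j\,dv_j/v_j$ and $ds$ agree. Taking residues along an irreducible divisor gives $\sum c_j\operatorname{ord}v_j=0$, so all these orders vanish. By normality, the $v_j$ are holomorphic units. After adding complex constants, we may therefore assume that the $u_j$ are holomorphic on $Z$ and vanish at $o$.

Let $p$ be the product of their distinct minimal polynomials over $\mathcal K$, or $p=\tau$ if there are no $u_j$. Its coefficients are holomorphic, its discriminant is nonzero, and $p(0,\tau)=\tau^d$.

By the injectivity recalled in Section 2, the relations (2) and (5) already hold over a finitely generated subfield of $\mathcal K'$. Its elements are meromorphic on one connected representative of $Z$ over a small ball. Both relations therefore hold on every sheet over a generic real point of this ball, and the $\lambda_j$ remain $\mathbb Q$-independent there. This proves the assertion about $\delta h$ and $\delta\mu_l$.

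It remains to prove that the roots are real and definable. Let $W'$ be one of finitely many cells, with dense union in the ball, on which $h$ has a formula. By uniqueness of the symbol, each root of $p$ near a generic point of $W'$ is a constant plus a rational combination of the real exponents of that formula. This factorization of $p$ persists throughout $W'$. If $0$ lies in the closure of $W'$, the constants are real, since the roots tend to $0$. The other cells miss a smaller ball. By continuity, $p$ is real-rooted and definable on that ball. $\square$

## 4 Certificates and Tame Functions

A *kernel* on a bounded definable set is a finite sum $\sum a_i(x)b_i(y)$, with $a_i$ bounded and definable and $b_i$ bounded. For bounded definable $g$ put $\Delta g=g(x)-g(y)$. Let $\mathcal C$ be the set of finite sums of kernels

$$a(x)b(y),\qquad a(x)b(y)(\Delta g)^2,\qquad a(x)b(y)\kappa(\Delta g),\qquad\text{with } a,b\ge0. \tag{6}$$

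Write $E\preceq E'$ if $E'-E\in\mathcal C$.

**Lemma 4.1.** *Let $f$ be convex and $C^1$ near a box $P$. If $D_f$ agrees with an element of $\mathcal C$ on $P\times Y$, where $Y$ is dense in $P$, then $f$ is representable on $P$.*

**Proof.** Consider linear functionals $L$ on the finite-dimensional span of $1,x_i,f$ and the functions $a,ag,ag^2,ae^g$ from the certificate. Impose $L1=1$ and, for each term,

$$\begin{pmatrix}La&L(ag)\\L(ag)&L(ag^2)\end{pmatrix}\text{ positive semidefinite},\qquad (L(ae^g),La,L(ag))\in K_{\exp}.$$

The set $\{(Lx,t):Lx\in P,\ t\ge Lf\}$ is representable. It contains the epigraph, since point evaluations are feasible. Every feasible $L$ is nonnegative on the terms (6) for each fixed $y$. Hence $Lf\ge f(y)+\nabla f(y)\cdot(Lx-y)$ for $y\in Y$. Letting $y\to Lx$ gives $Lf\ge f(Lx)$. $\square$

For $T\in\mathcal C$, write $E=O(T)$ if $\pm E\preceq cT$ for some constant $c$. Write $E=o(T)$ at a point if, for every $\varepsilon>0$, we have $\pm E\preceq\varepsilon T$ on some neighborhood of that point. From now on $O$ and $o$ have only this meaning.

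Call $g$ *$T$-Lipschitz* if $(\Delta g)^2=O(T)$. Let $\mathcal L(T)$ be the ideal generated by the increments $\Delta g$ of such functions. Put $G=|x-y|^2$. The following rules will be used freely.

1. If $\pm E\preceq T$, then $\pm a(x)b(y)E\preceq(\sup|a|)\,|b(y)|\,T$, as one sees by splitting $a$ and $b$ by sign. Thus $O(T)$ is an ideal. A factor $a(x)$ or $b(y)$ that tends to zero turns $O(T)$ into $o(T)$.

2. We have $\pm2\Delta g\Delta h\preceq\varepsilon(\Delta g)^2+\varepsilon^{-1}(\Delta h)^2$. Hence $\mathcal L(T)^2\subset O(T)$. Sums, products and bounded reciprocals of $T$-Lipschitz functions are $T$-Lipschitz. So are maxima and minima, because $(\Delta|g|)^2\preceq(\Delta g)^2$.

3. If $\rho$ is $T$-Lipschitz and $\rho(y)^2(\Delta g)^2=O(T)$, then $\rho g$ is $T$-Lipschitz and $\rho(y)\Delta g\in\mathcal L(T)$. To see this, square the identity $\rho(y)\Delta g=\Delta(\rho g)-g(x)\Delta\rho$ and absorb the cross term by Rule 2.

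4. Relations can be pulled back by definable maps. They can be checked on a finite cover by products $S\times S'$ with $S$ definable, using indicator functions.

5. Suppose that $\ell\ge0$ on $S$ and $\ell\le0$ on $S'$. Then $(\Delta\ell)^2=(|\ell(x)|+|\ell(y)|)^2$ on $S\times S'$. With affine $\ell$, this gives $1=O(G)$ near any pair of distinct points. So a function that is locally $G$-Lipschitz on a compact set is $G$-Lipschitz there.

We also need two estimates on cones. Write the coordinates as $(v,w)$. On a cone in $v$-space where a linear form $\rho$ is comparable to $|v|$, we have $\rho(y)\Delta(v/\rho)=\Delta v-(v/\rho)(x)\Delta\rho$. Hence

$$\rho(y)^2\,|\Delta(v/\rho)|^2=O(G). \tag{7}$$

If $v(x)$ and $v(y)$ lie in cones whose closures meet only at $0$, then

$$(|v(x)|+|v(y)|)^2=O(G). \tag{8}$$

Indeed, distinct unit vectors are strictly separated by a linear form, so (8) follows from Rule 5 and compactness.

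Now put $e_k(t)=\sum_{j\ge0}t^j/(j+k)!$, so that $e_0=\exp$ and $e_k=1/k!+te_{k+1}$. The product rule

$$D_{gh}=g(y)D_h+h(y)D_g+\Delta g\,\Delta h \tag{9}$$

gives

$$D_{e_k}=yD_{e_{k+1}}+\Delta x\,\Delta e_{k+1}. \tag{10}$$

**Lemma 4.2.** *Each $e_k$ is $G$-Lipschitz on bounded intervals. At $0$ we have $(\Delta e_k-e_k'(0)\Delta x)^2=o(G)$ and $yD_{e_1}=o(G)$.*

**Proof.** Put $T=G+(\Delta e_k)^2$. Then $e_0,\dots,e_k$ are $T$-Lipschitz. The identities

$$D_{e_0}=e^y\kappa(x-y),\qquad \kappa(x-y)+\kappa(y-x)=e^{-x-y}(\Delta e_0)^2$$

give $D_{e_0}=O(T)$. By (10), $y^kD_{e_k}=O(T)$.

The function $g=x^{k+2}e_{2k+2}$ is $e_k$ minus a Taylor polynomial. So $y^kD_g=O(T)$ and $D_g\in\mathcal L(T)$. Therefore

$$(\Delta g)^2=g'(y)\Delta x\,\Delta g+e_{2k+2}(x)\Delta(x^{k+2})D_g+y^{k+2}\Delta e_{2k+2}\,D_g=o(T).$$

Since $T=O(G+(\Delta g)^2)$, absorption gives $(\Delta g)^2=o(G)$. This proves the first estimate at $0$. By translation, $\exp$ is $G$-Lipschitz near every point. Away from $0$, so is $e_k$, being rational in $x$ and $e^x$.

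For the last estimate, fix an integer $N\ge1$ and put $\xi=e^{(x-y)/N}$. Then

$$\xi^N-1-N(\xi-1)\ \preceq\ \kappa(x-y)\ \preceq\ \xi^N-1+N(\xi^{-1}-1),$$

because the differences are $N\kappa(\pm(x-y)/N)$. The outer terms are $(\xi-1)^2$ times Laurent polynomials in $\xi$, so they equal $(\frac12\mp\frac1{2N})G+o(G)$. As $N$ is arbitrary, $D_{e_0}=\frac12G+o(G)$. Now use (10) and $e_1'(0)=\frac12$. $\square$

By Theorem 2.2, $D_{e_1}$ itself cannot be $O(G)$ near $0$: otherwise $e_1(t)+ct^2$ would be representable for large $c$. We therefore keep such terms separate. Let $\mathcal I$ be the ideal generated by all increments $\Delta g$, and put

$$\mathcal Q(T)=\mathcal I^2\cap O(T),\qquad \Theta_k(u)=D_{e_k}(u(x),u(y)).$$

By (10) and Lemma 4.2,

$$\Theta_k(u)\equiv u(y)\Theta_{k+1}(u)\pmod{\mathcal Q((\Delta u)^2)}. \tag{11}$$

Let $\mathcal M(T)$ consist of the finite sums of elements of $\mathcal Q(T)$ and terms $b(y)\Theta_k(u)$. Here $b$ is bounded, $u$ is bounded and definable, and $|b(y)|(\Delta u)^2=O(T)$.

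**Definition 4.1.** A definable $C^1$ germ $g$ at $a$ is *tame* if $(\Delta g-\nabla g(a)\cdot\Delta x)^2=o(G)$ at $a$ and $D_g\in\mathcal M(G)$ near $a$. Let $\mathcal T_0$ be the class of tame germs, in any number of variables. Let $\mathcal T_{m+1}$ consist of those $g\in\mathcal T_m$ whose divided differences

$$g_{(i)}(x,s)=\frac{g(x)-g(x_1,\dots,x_{i-1},s,x_{i+1},\dots)}{x_i-s},$$

extended by continuity, belong to $\mathcal T_m$ at $(a,a_i)$. Put $\mathcal T_\infty=\bigcap_m\mathcal T_m$.

A rational function is tame wherever its denominator is nonzero, and there $D_g\in\mathcal Q(G)$.

**Lemma 4.3.** *The following hold for every finite $m$.*

*(i) $\mathcal T_m$ contains the polynomials and is closed under composition and under inversion of local diffeomorphisms. It is therefore closed under arithmetic and nonsingular implicit functions.*

*(ii) Let $g(v,w)$ be definable and positively homogeneous in $v$ of integer degree $N\ge m+3$. If $g\in\mathcal T_m$ at every $(v_0,0)$ with $v_0\ne0$, then $g\in\mathcal T_m$ at $(0,0)$.*

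*(iii) Every $e_k$ belongs to $\mathcal T_m$ at $0$.*

**Proof.** (i) For $m=0$, composition follows from Rules 2 and 4 and the identity

$$D_{g\circ\Phi}(x,y)=D_g(\Phi(x),\Phi(y))+\sum_j\partial_jg(\Phi(y))\,D_{\Phi_j}(x,y). \tag{12}$$

For inversion, normalize so that $\Phi=x+\Phi_0$ with $|\Delta\Phi_0|^2=o(G)$. From $G\preceq2|\Delta\Phi|^2+2|\Delta\Phi_0|^2$ we get $G=O(|\Delta\Phi|^2)$. This gives the first condition of tameness for $\Phi^{-1}$. The second follows from

$$D_{\Phi^{-1}}(\Phi(x),\Phi(y))=-\Phi'(y)^{-1}D_\Phi(x,y).$$

For the induction step, change one argument at a time. This expresses $(g\circ\Phi)_{(i)}$ as a sum of products of the $(\Phi_j)_{(i)}$ with divided differences of $g$ evaluated at components of $\Phi$. Applied to $\Phi\circ\Phi^{-1}$, it gives a nonsingular linear system for the divided differences of $\Phi^{-1}$, with coefficients in $\mathcal T_m$.

(ii) Let $m=0$. For a unit vector $v_0$ put $\rho=v_0\cdot v$. On a narrow cone $S^*$ around $v_0$ we have $g=\rho^N\tilde g$, where $\tilde g=g(v/\rho,w)$. Tameness at $(v_0,0)$ and (7) give $\rho(y)^2(\Delta\tilde g)^2=O(G)$. By Rule 3, $\rho\tilde g$ is $G$-Lipschitz, so $(\Delta g)^2=o(G)$ on $S^*\times S^*$. Next,

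$$D_g=\tilde g(y)D_{\rho^N}+\Delta(\rho^N)\Delta\tilde g+\rho(y)^ND_{\tilde g}.$$

The first two terms lie in $\mathcal Q(G)$, since $\Delta(\rho^N)$ is a combination of $(\Delta\rho)^2$ and $\rho(y)\Delta\rho$. The third lies in $\mathcal M(G)$ by (12), (7) and the identity $\rho(y)D_{v_i/\rho}=-\Delta\rho\,\Delta(v_i/\rho)$. Each of its $\Theta$-terms carries the factor $\rho(y)^N$. Extend the functions in these terms by zero outside $S^*$.

Partition $\{v\ne0\}$ into finitely many definable cones $S$, each with its closure, apart from $0$, inside some $S^*$. For $y\in S$ and $x\notin S^*$, estimate (8) applies. There $(\Delta g)^2=o(G)$, while $D_g$ and all multiples of $\rho(y)^N$ are $O(G)$, because $|g|+|\nabla g|\le c|v|^2$. A kernel supported on these pairs is a multiple of $(\Delta1_{S^*})^2$ and so belongs to $\mathcal I^2$. Finally, if $v(y)=0$, then $D_g=\Delta g=g(x)$ is a bounded multiple of $|\Delta v|^2$. Adding the pieces proves tameness. Note that no $\Theta$-terms arise if none are needed away from $v=0$.

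Now pass from $m$ to $m+1$. By induction, $g\in\mathcal T_m$ at every point $(v,0)$. A divided difference in $v_i$ is homogeneous of degree $N-1$ in $(v,s)$. It belongs to $\mathcal T_m$ where $s\ne v_i$ by (i), and where $s=v_i$ and $v\ne0$ by hypothesis. By induction it belongs to $\mathcal T_m$ at the origin. Divided differences in $w$ are homogeneous in $v$, and the induction hypothesis applies to them directly.

(iii) The case $m=0$ follows from Lemma 4.2. Assume the claim for $m$ and all $k$, and put $g(s,t)=(e_k(s)-e_k(t))/(s-t)$. Both $(s-t)g$ and $(st)^kg$ are polynomials in $s$, $t$ and functions $e_j(\ell)$ with $\ell\in\{s,t,s-t\}$. For the second, use $e^s=e^t(1+(s-t)e_1(s-t))$. Hence the same is true of $Qg$, where

$$Q=(s-t)^{4k+4}+(st)^{2k+2}$$

is a positive definite form.

Replace each $e_j(\ell)$ by a Taylor polynomial plus $\ell^Ne_{j+N}(\ell)$, and let $g_N$ be the Taylor polynomial of $g$ of degree $N$. Then $Q(g-g_N)$ is a sum of monomials of degree at least $N$, each multiplied by a possibly empty product of functions $e_j(\ell)$. For large $N$, each such monomial divided by $Q$ belongs to $\mathcal T_m$ by (ii). Hence $g\in\mathcal T_m$. $\square$

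The class $\mathcal T_\infty$ is also closed under division by a coordinate, since $g=x_i\tilde g$ gives $\tilde g=g_{(i)}(x,0)$.

We shall use resolution of singularities in the form of [2], which applies to the class of locally definable analytic functions. For $0\ne q\in\mathcal O_n$ there is a finite sequence of blow-ups over a neighborhood of $0$, with smooth centers in this class, such that:

- the weak transform of $q$, obtained by dividing out the exceptional factor at each stage, has locally constant order along each center;
- the last weak transform has no zeros;
- the last pullback of $q$ is locally a monomial times a unit, in suitable coordinates.

**Theorem 4.1.** *Every germ in $\mathcal O_n$ belongs to $\mathcal T_\infty$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. A *shear* replaces one coordinate $x_i$ by $x_i-\theta$, where $\theta$ is a germ in $\mathcal O_{n-1}$ of the other coordinates. By induction, shears and their inverses belong to $\mathcal T_\infty$. Shears and permutations straighten any smooth center, and they turn any normal crossing divisor into coordinate hyperplanes. Call a map germ *admissible* if it is a composite of these changes and of standard blow-up charts, centered at points over the origin. Admissible maps belong to $\mathcal T_\infty$.

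*Step 1: blowing down.* Let $h\in\mathcal O_n$, and blow up $\{v=0\}$, where $v\in\mathbb R^c$. Suppose that the pullback of $h$ belongs to $\mathcal T_\infty$ at every point over $0$. We show that $h\in\mathcal T_\infty$.

Fix $m$ and put $N=m+3$. The Taylor polynomial of $h$ in $v$ of degree $N-1$ belongs to $\mathcal T_\infty$ by induction. Let $r$ be the remainder. In the chart $v=s\theta$ with $\theta_i=1$, we have $r=s^Nr_i(s,\theta,w)$, and $r_i\in\mathcal T_\infty$ at every $(0,\theta,0)$. Put

$$\chi_i(v)=\frac{(2cv_i^2-|v|^2)_+^N}{\sum_j(2cv_j^2-|v|^2)_+^N},\qquad g_i(v,s,w)=\chi_i(v)\,v_i^N\,r_i(s,v/v_i,w).$$

Lemma 4.3(ii) gives first $t_+^N\in\mathcal T_m$ and then $g_i\in\mathcal T_m$. Hence $r=\sum_ig_i(v,v_i,w)\in\mathcal T_m$.

Induction along a resolution now gives the following principle.

$(*)$ *Let $h,q\in\mathcal O_n$ with $q\ne0$. If $h\circ\Phi\in\mathcal T_\infty$ for every admissible $\Phi$ that makes $q\circ\Phi$ a monomial times a unit, then $h\in\mathcal T_\infty$.*

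*Step 2: singular systems.* Let a tuple $z$ of germs in $\mathcal O_n$ solve a square system $H(x,z)=0$, where $H$ is analytic and in $\mathcal T_\infty$. Suppose that $\det H_z(x,z(x))\not\equiv0$. We show that $z\in\mathcal T_\infty$.

By $(*)$ we may assume that the determinant is a unit times a monomial $q$. If $q=1$, use Lemma 4.3(i). Otherwise expand successively in the variables of $q$ to write $z=z^0+q^2\tilde z$. Here $z^0$ is a sum of monomials times germs in fewer variables, so $z^0\in\mathcal T_\infty$. Moreover, $H(x,z^0)$ is divisible by $q^2$, and $\det H_z(x,z^0)$ is a unit times $q$. Therefore

$$\tilde H(x,\zeta)=q^{-2}\operatorname{adj}H_z(x,z^0)\,H(x,z^0+q\zeta)$$

is analytic, belongs to $\mathcal T_\infty$, and has invertible derivative in $\zeta$ at $(0,0)$. Its zero $\zeta=q\tilde z$ thus belongs to $\mathcal T_\infty$, and so does $z$.

*Step 3: the general germ.* Take $p$ from Lemma 3.1. By $(*)$, it suffices to treat $h\circ\Phi$ when the pullback of the discriminant of $p$ is a monomial times a unit.

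The monodromy of the roots is then generated by loops around the coordinate hyperplanes, with the other coordinates fixed at real values. By Rellich's theorem, a monic real-rooted polynomial depending analytically on one real parameter has analytic roots (see [11]). So the monodromy is trivial. The roots are bounded and hence extend to analytic germs $u_1,\dots,u_d$. They agree piecewise with ordered roots, so they belong to $\mathcal O_n$.

Put $x=\Phi(t)$ and $z=(h\circ\Phi,u,e^u)$. By Lemma 3.1, applied at a generic point, $\Omega_{\mathbb R(x,z)/\mathbb R}$ is spanned by the $dx_i$ and the $\omega_{u_j}$. Equivalently, the polynomial relations among $(x,z)$, together with the $d$ exponential equations, have a Jacobian in $z$ of generically full column rank. Step 2 applies to a square subsystem. $\square$

The last result of this section is a version, with certificates, of Bronshtein's Lipschitz theorem [3].

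**Lemma 4.4.** *The ordered roots of a monic real-rooted polynomial over $\mathcal O_n$ are $G$-Lipschitz near $0$.*

**Proof.** By Theorem 4.1, we may change coordinates freely and subtract the mean of the roots. Put $q=\sum\mu_j^2\in\mathcal O_n$. We may assume that $q\ne0$. We use induction on the degree and then on the number of blow-ups in a resolution of $q$.

If $q(0)\ne0$, the polynomial splits over $\mathcal O_n$ into factors of lower degree. Sorting their roots preserves the Lipschitz property by Rule 2.

Otherwise let $\{v=0\}$ be the first center through the origin. The order of $q\ge0$ along it is some $2k\ge2$, so $|\mu_j|\le c|v|^k$. In a chart with exceptional coordinate $\rho$, the $l$th elementary symmetric function of the roots is therefore divisible by $\rho^{kl}$. The numbers $\mu_j/\rho^k$ are the roots of a new real-rooted polynomial, and their sum of squares is the weak transform of $q$.

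By induction, its ordered roots $\tilde\mu_j$ have the required property in the chart coordinates, near every point over $0$. By (7) and Rule 3, the functions $\rho^k\tilde\mu_j$ are $G$-Lipschitz on the corresponding narrow cones, and hence so are the $\mu_j$. The remaining pairs $(x,y)$ are covered by (8) and the bound $|\mu_j|\le c|v|$. $\square$

## 5 Constructing the Representation

Theorem 4.1 confines every obstruction to the terms $\Theta_k(u)$. We now show that these terms cancel whenever their symbols do.

For a kernel $E=\sum a_i(x)b_i(y)$, put $\sigma E(y)=\sum b_i(y)(\sigma a_i)(y)$, where the first tensor factor is evaluated at $y$. This is the symbol of $E(\cdot,y)$ at $y$, and it is defined on a dense open definable set. By (3),

$$\sigma(\mathcal I^2)=0,\qquad \sigma D_g=\sigma g,\qquad \sigma\Theta_k(u)=u^{-k}e^u\otimes u\quad\text{where }u\ne0. \tag{13}$$

**Lemma 5.1.** *Let $v=(v_1,\dots,v_m)$ be the coordinates on a bounded box, and let $u=\sum n_jv_j$ with integers $n_j$. Fix $N\ge k+3$ and $c>0$. For $y$ in the set where $0<|v|\le c|u|$,*

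$$\Theta_k(u)\equiv\sum_j\beta_j(y)\Theta_N(v_j)\pmod{\mathcal Q(|\Delta v|^2)},$$

*with bounded $\beta_j$.*

**Proof.** Call a quotient of a form by $|v|^{2k}$ *harmless* if it has degree at least three. By the proof of Lemma 4.3(ii) and scaling, a harmless $h$ is $G$-Lipschitz and has $D_h\in\mathcal Q(G)$ on the box.

Put $g=|v|^{-2k}u^{k+N}e_N(u)$. By (9) and (11),

$$D_g\equiv(u/|v|)^{2k}(y)\,\Theta_k(u).$$

On the other hand, let $\pi=\prod_{n_j<0}e^{-n_jv_j}$. The function $\pi u^Ne_N(u)$ is a polynomial in the $v_j$ and $e^{v_j}$ that vanishes to order $N$. Replace each $e^{v_j}$ by its Taylor polynomial plus $v_j^Ne_N(v_j)$. This writes $\pi g$ as a sum of harmless functions times monomials in the $e_N(v_j)$.

Apply (9) to $\pi g$ and to $\pi$. It shows that $D_g$ is congruent to a combination of the $\Theta_N(v_j)$ with bounded coefficients. Now divide by $(u/|v|)^{2k}(y)$. $\square$

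**Lemma 5.2.** *Let $X$ be open, let $E\in\mathcal M(G)$ on $X\times X$, and suppose that $\sigma E=0$ on a dense open definable set. Then $E=O(G)$ on $X\times Y$ for some dense open $Y\subset X$.*

**Proof.** The sets $Y$ on which the estimate holds are closed under subsets and finite unions. It therefore suffices to find one in every ultrafilter $\mathcal U$ on $X$ that contains all dense open definable sets. Fix such a $\mathcal U$. Each statement below is meant to hold for $y$ in some member of $\mathcal U$.

Write $E\equiv\sum b_i\Theta_{k_i}(u_i)$ modulo $\mathcal Q(G)$. If $u_i$ has a limit $c\ne0$ along $\mathcal U$, then (11) replaces its term by $b_iu_i^{-k_i}e^c\Theta_0(u_i-c)$. We may thus assume that all these limits are zero.

Let $V$ be the $\mathbb Q$-span of the $u_i$. Consider the subspaces

$$\{v\in V:\ |v(y)|\le c|u(y)|\text{ for some }c\}\qquad(u\in V),$$

$$\{v\in V:\ |b_i(y)|(\Delta v)^2=O(G)\}\qquad(i=1,2,\dots).$$

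Each of these two families is a chain, because $\mathcal U$ totally orders functions. Two chains of subspaces in a finite-dimensional space have a common adapted basis. Choose one, $v_1,\dots,v_m$, scaled so that the $u_i$ have integer coordinates.

Every $v_j$ occurring in $u_i$ then satisfies $|v_j(y)|\le c|u_i(y)|$ and $|b_i|(\Delta v_j)^2=O(G)$. Terms with $u(y)=0$ can be discarded, since for them $\Theta_k(u)=e_{k+2}(u(x))(\Delta u)^2$. Apply Lemma 5.1 to the other terms, with one large $N$. We obtain

$$E\equiv\sum_j\beta_j\Theta_N(v_j),\qquad |\beta_j|(\Delta v_j)^2=O(G).$$

Again discard the terms with $v_j(y)=0$.

The remaining $v_j$ are analytic on some cell belonging to $\mathcal U$, and they are $\mathbb Q$-independent modulo constants there. Indeed, a combination that is constant on the cell vanishes there, because its limit is zero. It then lies in the first subspace above with $u=0$, which is spanned by the discarded basis vectors.

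Now (13) and $\sigma E=0$ force $\beta_j(y)=0$ for every remaining $j$. Hence $E\in\mathcal Q(G)$. $\square$

**Proof of Theorem 2.1, (iii)$\Rightarrow$(i).** Take $a=0$, and let $\mu_l$ be the roots given by Lemma 3.1 for $f$. They are $G$-Lipschitz by Lemma 4.4. In particular, $|\mu_l(y)|\le c|y|$.

On each cell, $\sigma f$ has an expression with bounded coefficients. Apply to its second factors a $\mathbb Q$-linear projection onto the span of the $\mu_l$. By Lemma 3.1 this does not change $\sigma f$. So, piecewise,

$$\sigma f=\sum_l\lambda_l\otimes\mu_l\qquad\text{with bounded }\lambda_l .$$

Write $f$ as its quadratic Taylor polynomial plus $\sum_{|\alpha|=3}x^\alpha r_\alpha$, with $r_\alpha\in\mathcal O_n$. The $r_\alpha$ are tame by Theorem 4.1, so (9) gives

$$D_f=\tfrac12(x-y)^T\nabla^2f(0)(x-y)+\sum_\alpha y^\alpha D_{r_\alpha}+o(G).$$

The kernel

$$E=\frac1{|y|}\Big[\sum_\alpha y^\alpha D_{r_\alpha}-\sum_l(\lambda_le^{-\mu_l}\mu_l)(y)\,\Theta_1(\mu_l)\Big]$$

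belongs to $\mathcal M(G)$, and its symbol vanishes by (13). By Lemma 5.2, $E=O(G)$ for $y$ in a dense set $Y$. Thus $|y|E=o(G)$ there. Also, $\mu_l(y)\Theta_1(\mu_l)=o(G)$ by Lemmas 4.2 and 4.4. Consequently, for $y\in Y$,

$$D_f=\tfrac12(x-y)^T\nabla^2f(0)(x-y)+o(G).$$

The first term is $\succeq\varepsilon G$ for some $\varepsilon>0$. So $D_f\in\mathcal C$ on $P\times(P\cap Y)$ for a small box $P$, and Lemma 4.1 completes the proof. $\square$

## 6 Generalized Log-Exp Functions and Other Examples

In one variable, Lemma 3.1 and Rellich's theorem show that a definable analytic germ has analytic exponents. Its multipliers, relative to independent exponents, are then meromorphic. Call their poles the *exceptional points* of the function. These points are isolated.

**Theorem 6.1.** *Let $n\ge2$ and $w_i>0$. Let $\phi_i$ and $\Psi$ be analytic and locally definable on open intervals, with $\phi_i''>0$, $\Psi'>0$ and $\Psi''\ge0$. Suppose that the function $\Gamma_w$ in (1) is defined on $J^n$, where $J$ is an open interval, and that*

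$$\Psi''(\Gamma_w(x))\sum_iw_i\frac{\phi_i'(x_i)^2}{\phi_i''(x_i)}<\Psi'(\Gamma_w(x))^2\qquad\text{for }x\in J^n. \tag{14}$$

*Then $\Gamma_w$ is representable on every compact polytope in $J^n$ if and only if no $\phi_i$ has an exceptional point in $J$ and $\Psi$ has none in $\Gamma_w(J^n)$.*

**Proof.** Condition (14) is the strict form of the convexity test in [18]. By the Cauchy–Schwarz inequality it makes the Hessian positive definite, so Corollary 2.1 applies. Composing formulas gives

$$\Psi'(\Gamma_w)\,\sigma\Gamma_w=\sum_iw_i(\sigma\phi_i)(x_i)-(\sigma\Psi)(\Gamma_w),$$

where the substitutions are made in both tensor factors. If there are no exceptional points, the right side has locally bounded coefficients.

If $a_i$ is exceptional for $\phi_i$, choose the other coordinates of $a$ so that they and $\Gamma_w(a)$ are not exceptional. This is possible by strict convexity. Exactly one term is then unbounded near $a$. If no $\phi_i$ has an exceptional point but $\Psi$ has one, the same conclusion holds at any of its preimages. $\square$

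The explicit generators in [18] are powers, iterated exponentials, and the $S^*$-regular and translated self-regular families $\Delta_{p,q}$ and $G_{p,q}$. They have nonsingular formulas on $(0,\infty)$, and hence no exceptional points there. Where (14) holds, the functions built from them can thus be modeled exactly with exponential cones on compact polytopes.

The next result uses the singular case of Theorem 2.1, since eigenvalues may collide.

**Theorem 6.2.** *Let $f$ be built from the coordinates and real constants by arithmetic operations with nonvanishing denominators, and by taking entries of exponentials of symmetric matrices and of logarithms of positive definite matrices. If $\nabla^2f$ is positive definite on an open convex set, then $f$ is representable on every compact polytope in that set.*

**Proof.** The function $f$ is analytic and definable. For a symmetric matrix function $X$ occurring in its construction, write piecewise $X=\sum\mu_jP_j$, with distinct eigenvalues $\mu_j$ and spectral projections $P_j$.

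Applying $\delta$ to the relations among the projections gives $P_i(\delta P_l)P_i=0$ for all $l$. It also gives

$$P_i\,\delta\Big(\sum_lc_lP_l\Big)P_j=(c_j-c_i)P_i(\delta P_j)P_j\qquad(i\ne j).$$

Taking $c_l=\mu_l$ and $c_l=e^{\mu_l}$, we find

$$\sigma e^X=\exp'(X)[\sigma X]+\sum_je^{\mu_j}P_j\otimes\mu_j,$$

where $\exp'(X)$ is the Fréchet derivative. This derivative and its inverse are locally bounded, and so are the projections. Thus matrix exponentials and logarithms preserve local boundedness of multipliers. Apply Corollary 2.1. $\square$

**Example 6.1.** Let $A$ be positive definite and $\varepsilon>0$. The function $-\operatorname{Tr}A\log X$ has positive definite Hessian. So does the regularized quantum relative entropy

$$\operatorname{Tr}X(\log X-\log Y)+\varepsilon\operatorname{Tr}(X^2+Y^2).$$

On every compact polytope of positive definite arguments, both functions have exact representations that use only scalar exponential cones.

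**Example 6.2.** The logarithmic mean $(s-t)/(\log s-\log t)$ is concave and analytic on the positive quadrant. At $t=1$ its symbol is

$$\frac{s-1}{(\log s)^2}\otimes\log s,$$

which is unbounded near $s=1$. By Theorem 2.2, its hypograph has no representation by exponential and semialgebraic cones.

**Example 6.3.** The $S^*$-regular function $\Delta_{1,1}(t)=t^2/2-t+\log(1+t)$ of [18] is representable on $[\varepsilon,1]$ for $0<\varepsilon<1$, but not on $[0,1]$. Its symbol is $-1\otimes\log(1+t)$. If it were representable on $[0,1]$, Theorem 2.2 would give, piecewise,

$$(1+t)^{-2}=\Big(\sum_j\lambda_ju_j'\Big)^2\le c\,\Delta_{1,1}''(t).$$

This fails as $t\to0$. The same argument applies near $0$ to the convex entire function $e^t-t^2/2-t^3/6$. So positive definiteness cannot be dropped from Theorem 2.1.

## 7 Final Remarks

For analytic functions with positive definite Hessian, local exact modeling by log-exp and entropy constraints is governed by definability and one first-order test: the function must have bounded sensitivity to errors in its independent exponentials. No other singularity of a formula matters, and semidefinite constraints add nothing.

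The theorem gives no bound on the number of cones. For singular Hessians we have only the necessary conditions of Theorem 2.2, and I do not claim that they are sufficient. Representability on unbounded domains is also not characterized here.
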